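# A Complexity Trichotomy for Algebraic Constraints over Polynomially Bounded Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating an algebraic constraint in ASP($\mathcal{AC}$) means adding exponentially many products in a semiring. We determine the complexity of this problem for every non-trivial semiring that has polynomial-time operations and is *bounded*, meaning that sums defined with quantified Boolean conditions have values of polynomial length. Under randomised polynomial-time Turing reductions, the problem is complete for #P, NP or $\mathrm{Mod}_q\mathrm P$, according to whether the sequence $1,\ 1+1,\dots$ never repeats, becomes constant, or becomes periodic with period $q\ge2$. We assume neither commutative multiplication, nor finite generation, nor a size bound on sums over arbitrary sets of summands. If subexponentially secure one-way functions exist, it suffices that the answers to the problem itself have polynomial length. For each of these semirings, equipped with a polynomial-time order, we also obtain the exact complexity of model checking for safe non-ground programs without multiplicative inverses.

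## 1 Introduction

Many forms of quantitative reasoning multiply weights along an assignment and add the results over all assignments, with a semiring fixing the meaning of the two operations. Examples are provenance (Green et al. 2007), algebraic model counting (Kimmig et al. 2017) and Weighted Logic (Droste and Gastin 2007). Eiter and Kiesel (2020) brought this pattern to Answer Set Programming. Their language ASP($\mathcal{AC}$) treats aggregates, choice rules and arithmetic as instances of one construct, the algebraic constraint.

How does the cost of reasoning depend on the semiring? For non-ground programs, Eiter and Kiesel placed model checking between $\mathrm{coNP}^{\mathrm{NP}^{\mathrm{PP}}}$ and EXPTIME. They improved the upper bound to PSPACE when sums grow slowly, and found the exact complexity for $\mathbb N$. The gap comes from the sum-of-products problem $\mathrm{SAT}(\mathcal R)$, which they later studied in its own right (Eiter and Kiesel 2021; 2023). There they obtained general lower bounds, a polynomial space bound under growth conditions, and reductions to NP, $\mathrm{Mod}_p\mathrm P$ or #P for subclasses of commutative semirings.

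Other semirings might be expected to be harder. Multiplying exponentially many elements of a fixed finite group can already be PSPACE-complete (Cai and Furst 1991). A general semiring offers no subtraction, and no coordinates in which to count. Moreover, short answers do not directly bound the sums over arbitrary subsets of the summands, since almost all subsets have no short description.

We show that nevertheless a single number, the *period* $q$ of the sequence $1,\ 1+1,\dots$, determines the complexity for all bounded semirings.

| Period | Examples | $\mathrm{SAT}(\mathcal R)$ | Model checking |
|---|---|---|---|
| $0$ (no repetition) | $\mathbb N,\ \mathbb Q,\ \mathbb Z^{d\times d}$ | #P | $\mathrm{coNP}^{\mathrm{NP}^{\mathrm{PP}}}$ |
| $1$ | $\mathbb B$, max-plus | NP | $\Pi_3^p$ |
| $q\ge2$ | $\mathbb Z_q,\ \mathbb Z_q\times\mathbb B$ | $\mathrm{Mod}_q\mathrm P$ | $\mathrm{coNP}^{\mathrm{NP}^{\mathrm{Mod}_q\mathrm P}}$ |

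*Table 1. Completeness results for bounded semirings, under randomised Turing reductions (third column) and many-one reductions (fourth column).*

Our contributions are the following.

- We show that a sum can be computed with an oracle for the class in the third column whenever its *random* partial sums are usually short. The number of distinct partial sums may be doubly exponential (Sections 3 and 4).
- We prove the trichotomy for all bounded semirings, without any complexity assumption. If random partial sums are often long, the algorithm yields a test for randomness, and this test gives a second way to compute the sum (Section 5).
- Assuming subexponentially secure one-way functions, we extend the trichotomy to every non-trivial semiring with polynomial-time operations for which $\mathrm{SAT}(\mathcal R)$ has answers of polynomial length. This length condition is necessary just to print the answer (Section 5).
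- We classify model checking for safe programs without multiplicative inverses over each of these semirings, given a polynomial-time order (Section 6).

The classification does not cover exponentially long values, which the efficient encodings of Eiter and Kiesel (2020) permit.

## 2 Preliminaries

Throughout, $\mathcal R=(R,\oplus,\otimes,e_\oplus,e_\otimes)$ is a semiring with $e_\oplus\ne e_\otimes$. Addition is commutative, but multiplication need not be. The elements are bit strings, $\|a\|$ is the length of $a$, and both operations are computable in polynomial time. Constants in an input are assumed to belong to $R$.

**Definition 1 (Sum Formulas).** A *sum formula* has the form $\alpha=\Sigma x_1\dots x_n\,\tau$, with
$$\tau::=k\mid\phi\mid\tau+\tau\mid\tau*\tau .$$
Here $k\in R$, and $\phi$ is a quantified Boolean formula (QBF) with free variables among the $x_j$. The condition $\phi$ has value $e_\otimes$ when true and $e_\oplus$ when false. The value of $\alpha$ is $[\![\alpha]\!]=\bigoplus_{x\in\{0,1\}^n}\tau(x)$.

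A sum formula is *plain* if its conditions are quantifier-free. $\mathrm{SAT}(\mathcal R)$ is the problem of computing the value of a plain sum formula.

Plain formulas can express any polynomial-time condition. One adds a variable for each gate of a circuit and multiplies by the condition that all gates have their correct values.

**Definition 2 (Boundedness).** $\mathcal R$ is *bounded* if there is a polynomial $p$ such that $\|[\![\alpha]\!]\|\le p(|\alpha|)$ for all sum formulas $\alpha$. It is *weakly bounded* if this holds for plain sum formulas.

**Example 1.** Suppose that for $j$ elements of length at most $l$, the product has length polynomial in $j+l$ and the sum has length polynomial in $\log j+l$. Multiplying out $\tau$ shows that $\mathcal R$ is bounded. This covers the growth conditions behind the polynomial space bounds of Eiter and Kiesel (2020; 2023). The rationals are bounded as well, since the product of all denominators occurring in $\tau$ is a common denominator.

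**Proposition 3 (Basic Bounds).** *Let $\mathcal R$ be weakly bounded. Then variable-free plain terms and multiples $j\cdot a$, with $j$ in binary, can be evaluated in polynomial time. Moreover, $\mathrm{SAT}(\mathcal R)$ is computable in polynomial space.*

*Proof.* Every subterm of a variable-free plain term is a plain sum formula with $n=0$, so all intermediate values are short. Horner's rule writes $j\cdot a$ as such a term, of size $O(\log j+\|a\|)$. For the last claim, add the summands in lexicographic order. The running sum up to $y$ is the value of $\Sigma x\,(x\le y)*\tau$, and hence short. ∎

**Definition 4 (Period).** Let $\nu(j)=j\cdot e_\otimes$ for $j\in\mathbb N$. If $\nu$ is injective, put $t=q=0$. Otherwise let $t\ge0$ and $q\ge1$ be the unique integers such that, for $i<j$,
$$\nu(i)=\nu(j)\iff i\ge t\ \text{ and }\ q\mid j-i .$$
We call $q$ the *period* of $\mathcal R$.

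Distributivity gives $(t+q)\cdot a=t\cdot a$ for all $a\in R$. Congruence modulo $0$ means equality.

Put $\mathsf C_0=\mathrm{PP}$, $\mathsf C_1=\mathrm{NP}$ and $\mathsf C_q=\mathrm{Mod}_q\mathrm P$ for $q\ge2$. As oracles, PP and #P are interchangeable. We use two standard facts.

- **Counting.** For $q\ne1$, a randomised polynomial-time algorithm with oracle $\mathsf C_q$ can decide any predicate in the polynomial hierarchy PH. It can also count, modulo $q$, the strings of a given length that satisfy the predicate. The error is exponentially small (Toda and Watanabe 1992; Toda and Ogiwara 1992).
- **Sampling.** With an NP oracle one can draw a uniformly random satisfying assignment of a circuit, up to exponentially small statistical error. This relativises (Jerrum et al. 1986).

## 3 Sums of Small Rank

This section and the next use only addition. Let $(M,+,0)$ be a commutative monoid of bit strings that satisfies $(t+q)a=ta$ for all $a$. Consider a family $(g_x)_{x\in X}$ in $M$, where $X=\{0,1\}^n$ and $n\ge1$.

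For $v\in\mathbb N^X$, write $g(v)=\sum_xv_xg_x$. We identify sets with their indicator vectors. A vector is written as the list of its non-zero entries, in binary. We assume that the family has a description of length $s\ge n$, from which a fixed algorithm computes $g(v)$ in time polynomial in $s$ and the size of $v$.

An element $c$ *divides* $c'$ if $c'=c+a$ for some $a$. Two elements $a,a'$ are equal *modulo $c$* if $c+a=c+a'$. This is a congruence, so the notions and lemmas below also apply modulo $c$.

**Definition 5 (Rank and Span).** A set $D\subseteq X$ is *free* if its $2^{|D|}$ subsets have distinct sums. The *rank* of a set is the largest size of a free subset. A set $B$ *spans* $x$ if $g_x+g(D)=g(D')$ for some $D,D'\subseteq B$.

Every set spans its own elements. If $D$ is free modulo $c'$ and $c$ divides $c'$, then $D$ is free modulo $c$.

The next lemma uses the sampling argument of Clarkson (1995).

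**Lemma 6 (Sampling).** *Let $U\neq\emptyset$ have rank at most $r$. The expected fraction of $U$ that is not spanned by $2r$ independent uniform samples from $U$ is less than $1/2$.*

*Proof.* Draw $2r+1$ samples, and call a sample *exposed* if the others do not span it. The exposed samples are distinct. They also form a free set: if two of its subsets satisfied $g(D)=g(D')$ with $x\in D\setminus D'$, then $g_x+g(D\setminus\{x\})=g(D')$ would show that $x$ is not exposed. So at most $r$ samples are exposed. By symmetry, the last one is exposed with probability at most $r/(2r+1)$. ∎

Spanning suggests replacing $g_x$ by the formal difference $g(D')-g(D)$. As we cannot subtract, we set aside enough summands to supply the negative part.

**Definition 7 (Core).** A *$d$-core* of $J\subseteq X$ is a disjoint union $K=B_1\cup\dots\cup B_h\subseteq J$ of $h=d(d+1)$ layers. Each layer $B_j$ has at most $d$ elements and spans every element of $J\setminus(B_1\cup\dots\cup B_{j-1})$.

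Let $B=B_h$ be the last layer. For each $x\in X$ spanned by $B$, take the lexicographically first witnessing pair $D,D'$ and put
$$z_x=D'-D\in\{-1,0,1\}^B .$$
Write $z(v)=\sum_xv_xz_x$.

We need the Steinitz lemma (Grinberg and Sevastyanov 1980). It states that vectors of norm at most $1$ in a $d$-dimensional normed space, with sum zero, can be ordered so that every partial sum has norm at most $d$.

**Lemma 8 (Linearisation).** *Let $K$ be a $d$-core with $d\ge t$, and let $u,v\in\mathbb N^X$ be supported on points spanned by $B$. If $z(u)\equiv z(v)\pmod q$, then $g(K)+g(u)=g(K)+g(v)$.*

*Proof.* Each $x\in B$ is spanned by every layer, so $g_x$ divides every $g(B_j)$. Assign $d+1$ separate layers to each $x\in B$. This shows that $g(w_0)$ divides $g(K)$, where $w_0\in\mathbb N^B$ has all entries $d+1$. It therefore suffices to prove $g(u)+g(w_0)=g(v)+g(w_0)$.

If all entries of $w\in\mathbb N^B$ are positive, the definition of $z_x$ gives
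$$g_x+g(w)=g(w+z_x).\tag{1}$$

Suppose $q\ge1$. For $w\ge w_0$, the value $g(w)$ depends only on the residues of $w$ modulo $q$. Hence $g_x+g(w)=g(w+qB+z_x)$, and the new vector is again at least $w_0$. Iterating gives $g(u)+g(w_0)=g(w)$ for some $w\ge w_0$ with $w\equiv w_0+z(u)$. The same holds for $v$, which proves the claim.

Suppose $q=0$. List $u_x$ copies of $z_x$ and $v_x$ copies of $-z_x$ for all $x$. Order the list by the Steinitz lemma for the maximum norm. Let $u_j,v_j$ record the items of the two kinds among the first $j$, and put $w_j=w_0+z(u_j)-z(v_j)$. All entries of $w_j$ are positive. We claim that
$$g(u_j)+g(w_0)=g(v_j)+g(w_j).$$
This holds for $j=0$. If the next item is $z_x$, add $g_x$ to both sides and apply (1) to $w_j$. If it is $-z_x$, then (1) gives $g(w_j)=g_x+g(w_{j+1})$, which we substitute on the right. At the end of the list $w_j=w_0$. ∎

Our procedures will see a set $J\subseteq X$ only through two kinds of *access*, each of which specifies a property of strings.

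- A *sampling access* returns a uniform element of $J$ with the property, or reports that there is none.
- A *counting access* returns the number of such elements modulo $q$.

For $q=1$, a randomised polynomial-time procedure is *admissible* if it uses only sampling accesses with polynomial-time properties. For $q\ne1$, it may use both kinds with properties in PH, and also a PH oracle. When $J$ is given by a circuit, the facts in Section 2 let us simulate an admissible procedure with oracle $\mathsf C_q$ and exponentially small error.

**Proposition 9 (Adding a Block).** *There is an admissible procedure that, given a vector $u$, positive integers $r,\lambda$ in unary and access to $J$, either fails or returns $v$ with*
$$g(u)+g(v)=g(u)+g(J).$$
*The size of $v$ is polynomial in $n+r+\lambda$, independently of $u$. If $J$ has rank at most $r$ modulo $g(u)$, the procedure fails with probability at most $2^{-\lambda}$.*

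*Proof.* Work modulo $g(u)$. Choose a polynomially bounded $L$ such that $d=2rL$ satisfies $d\ge t$ and $d(d+1)2^{n-L}\le2^{-\lambda}$.

Suppose $q\ne1$. Build a $d$-core layer by layer. For each layer, repeat the following up to $L$ times: add $2r$ samples from the elements of $J$ that lie outside the earlier layers and are not yet spanned by the current layer. Fail if such an element remains afterwards.

Under the rank hypothesis, Lemma 6 shows that each round at least halves the expected number of these elements. The total failure probability is thus at most $d(d+1)2^{n-L}$.

Given the core $K$, obtain $z(J\setminus K)$ modulo $q$ by counting accesses. By Eisenbrand and Shmonin (2006), a non-negative integer combination of vectors in $\{-1,0,1\}^{d+1}$ equals such a combination of at most $2(d+1)\log_2(4(d+1))$ of them. Apply this to the vectors $(z_x,1)$. It gives a vector $v'$ with support of that size, with entries at most $2^n$, and with $z(v')=z(J\setminus K)$.

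With the PH oracle, find any $v'$ within these bounds that is supported on points spanned by $B$ and has the required residues. This search does not refer to $J$. Return $K+v'$, which is correct by Lemma 8.

Suppose $q=1$. Say that $A$ *settles* $x$ if $x\in A$ or $g(A)+g_x=g(A)$. This is a polynomial-time property, and it is preserved when $A$ grows. Put $e=d^2(d+1)$. Starting from $A=\emptyset$, add $2e$ samples from the unsettled elements of $J$, up to $L$ times. Return $A$ if all of $J$ is settled, and fail otherwise. Any returned set has $g(A)=g(J)$.

Under the rank hypothesis, the construction above shows that every subset of $J$ has a $d$-core, of size at most $e$. By Lemma 8, the core settles the whole subset. So among $2e+1$ samples, at most $e$ are not settled by the others. As in Lemma 6, each round at least halves the expected number of unsettled elements. The procedure fails with probability at most $2^{n-L}$. ∎

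## 4 Random Partial Sums

We now remove the hypothesis on rank. Let $X_\rho$ be the random set that contains each point of $X$ independently with probability $\rho$.

**Definition 10 (Short Levels).** Level $i\in\{0,\dots,n\}$ is *$m$-short* if $\|g(X_{2^{i-n}})\|\le m$ with probability at least $3/4$.

**Example 2 (Pareto Fronts).** Let the summands be the points of a $2^h\times2^h$ grid, and let addition keep the Pareto-maximal points of a union. The anti-diagonal is free, so there are at least $2^{2^h}$ distinct partial sums. Yet for $0<\rho\le1$, the expected size of the front of $X_\rho$ is
$$\sum_{i,j\le2^h}\rho(1-\rho)^{ij-1}\le\sum_{i\le2^h}\frac1i=O(h).$$
Thus all levels are $O(h^2)$-short.

The key fact is that short random sums force small rank modulo a somewhat denser random sum. We use two inequalities for product measures.

- Decreasing events are non-negatively correlated (Harris 1960).
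- An increasing event of probability $p$ has $j$ pairwise disjoint witnesses with probability at most $p^j$ (van den Berg and Kesten 1985).

**Lemma 11 (Rank Modulo a Random Sum).** *Let $0<\rho\le1$, and suppose that $\|g(X_{\rho/2})\|\le m$ with probability at least $3/4$. Put $\kappa=m+3$ and $\gamma=n\kappa+\lambda$. Let $A$ and $J$ be possibly dependent random sets, distributed as $X_{\rho'}$ and $X_{\rho''}$ with $\rho'\ge\gamma\rho$ and $\rho''\le\rho$. Then, with probability at least $1-2^{1-\lambda}$, the rank of $J$ modulo $g(A)$ is less than $2\lambda\kappa$.*

*Proof.* Let $W$ be distributed as $X_\rho$. Let $E$ be the event that $W$ contains a set $D$ of size $\kappa$ that is free modulo $g(W\setminus D)$.

Obtain $W'$ by deleting each element of $W$ with probability $1/2$. Condition on an outcome $W$ in $E$, choose such a set $D$, and condition also on $W'\setminus D$. Since $D$ is free modulo $g(W'\setminus D)$, the value $g(W')$ is uniform on $2^{m+3}$ distinct strings. It is therefore longer than $m$ with probability at least $3/4$. But $W'$ is distributed as $X_{\rho/2}$, so $\Pr[E]\le1/3$.

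Call a set $D$ of size $\kappa$ *robust* if it is free modulo $g(W\setminus D)$ with probability at least $1/2$. List the robust sets as $D_1,D_2,\dots$, and let $E_j$ be the event that $D_j$ is the first one contained in $W$. Given $D_j\subseteq W$, the following are decreasing events in $W\setminus D_j$:

- no earlier robust set is contained in $W$;
- $D_j$ is free modulo $g(W\setminus D_j)$.

Harris's inequality gives $\Pr[E\cap E_j]\ge\Pr[E_j]/2$. Summing over $j$ shows that $W$ contains a robust set with probability at most $2/3$. Hence $J$ contains $2\lambda$ pairwise disjoint robust sets with probability at most $(2/3)^{2\lambda}\le2^{-\lambda}$.

Now fix a set $D$ of size $\kappa$ that is not robust. We can couple $A$ so that it contains $\gamma$ independent copies $W_1,\dots,W_\gamma$ of $W$. If $D$ is free modulo $g(A)$, it is free modulo every $g(W_j\setminus D)$. This has probability at most $2^{-\gamma}$. There are at most $2^{n\kappa}$ choices of $D$. So, except with probability $2^{-\lambda}$, every set of size $\kappa$ that is free modulo $g(A)$ is robust.

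Outside these two exceptional events, $J$ has no subset of size $2\lambda\kappa$ that is free modulo $g(A)$, because such a subset would split into $2\lambda$ disjoint robust sets. ∎

**The procedure.** For a function $H:X\to\{0,\dots,2^n-1\}$, let
$$P_i(H)=\{x:H(x)<2^i\}.$$
Given $m$, let $\lambda$ be the least positive integer with $6\gamma(n+1)2^{-\lambda}\le0.01$, where $\kappa$ and $\gamma$ are as in Lemma 11.

Cut the non-negative integers into $2\gamma$ intervals of length $1$, then $2\gamma$ of length $2$, then $2\gamma$ of length $4$, and so on. Discard all integers from $2^i$ onwards. The preimages of the remaining intervals partition $P_i(H)$ into at most $2\gamma(n+1)$ *blocks*.

Start with $u=0$. Apply Proposition 9 with $r=2\lambda\kappa$ to each block in turn, and add the returned vector to $u$. Finally, output $g(u)$. The size of $u$ grows additively, so the procedure takes time polynomial in $s+m$. For every $H$, it either fails or outputs $g(P_i(H))$.

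**Lemma 12 (Random Order).** *If all levels below $i$ are $m$-short and $H$ is uniformly random, the procedure fails with probability at most $0.01$.*

*Proof.* A block whose interval has length $1$ has $r$ or more elements with probability at most $1/r!\le2^{-\lambda}$.

Consider a block $J$ whose interval had length $2^j$ before discarding, where $j\ge1$. The interval starts at a position that is at least $\gamma2^j$ and less than $2^i$. In particular, level $j-1$ is $m$-short. Lemma 11 applies with $\rho=2^{j-n}$ and with $A$ the union of the earlier blocks.

If no earlier step has failed, then $g(u)=g(A)$. So each block contributes at most $3\cdot2^{-\lambda}$ to the failure probability. ∎

**A succinct order.** To use the oracle, we need a small circuit for $H$. We take the generator of Nisan (1992). Its seed consists of $y\in\mathbb F_2^b$ and affine maps $h_1,\dots,h_n$ of $\mathbb F_2^b$. The word with index $x$ is obtained from $y$ by applying, in order, those $h_j$ for which $x_j=1$.

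Nisan's theorem says that for every $e\ge n$, some $b=O(e)$ with $b\ge n$ has the following property. No automaton with $2^e$ states that reads the words once, in lexicographic order, distinguishes them from independent uniform words with advantage greater than $2^{-e}$.

For a seed $\sigma$, let $H_\sigma(x)$ be the first $n$ bits of the word with index $x$. We pad seeds so that their length $\ell$ is a power of two.

**Theorem 13 (Evaluation).** *For a suitable seed length $\ell$ polynomial in $s+m$, there is a randomised algorithm with oracle $\mathsf C_q$ that takes the family, $m$, $i$ and $\sigma\in\{0,1\}^\ell$, runs in time polynomial in $s+m$, and satisfies the following.*

*(i) For every $\sigma$, the probability of outputting a value other than $g(P_i(H_\sigma))$ is at most $2^{-2\ell}$. The algorithm may also report failure.*

*(ii) If all levels below $i$ are $m$-short and $\sigma$ is uniform, the outcome is within total variation distance $0.03$ of $g(X_{2^{i-n}})$.*

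*In particular, if all levels below $n$ are $m$-short, it computes $g(X)$ with probability at least $0.97$.*

*Proof.* Each access made by the procedure can be answered in one pass over the values $H(x)$, using a counter or reservoir sampling. So the procedure is a machine that makes $S$ passes and has $S$ bits of state, including the position, for some $S$ polynomial in $s+m$. The cost of its transitions is irrelevant here, and $S$ does not depend on how $H$ is generated.

Fix the internal random choices. The outcome is then determined by the states at the ends of the passes. There are at most $2^{S^2}$ sequences of such states. A given sequence can be checked in one pass with $S^2$ bits, by simulating all passes in parallel from their prescribed starting states.

Take $e=S^2+7$ in Nisan's theorem and sum over the sequences. Replacing a uniform $H$ by $H_\sigma$ changes the distribution of the outcome by less than $0.01$. This remains true after averaging over the internal choices.

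The blocks of $H_\sigma$ have polynomial-size circuits. We can therefore simulate the procedure with oracle $\mathsf C_q$ and statistical error at most $2^{-2\ell}\le0.01$. This gives (i). For uniform $H$, the set $P_i(H)$ is distributed as $X_{2^{i-n}}$, so Lemma 12 gives (ii). ∎

## 5 The Trichotomy

A polynomial-time function is a *subexponentially secure one-way function* if, for some $\varepsilon>0$ and all large $N$, no circuit of size $2^{N^\varepsilon}$ inverts it on random $N$-bit inputs with probability greater than $2^{-N^\varepsilon}$.

**Theorem 14 (Trichotomy).** *Let $\mathcal R$ have period $q$. Suppose that*

*(a) $\mathcal R$ is bounded, or*

*(b) $\mathcal R$ is weakly bounded and subexponentially secure one-way functions exist.*

*Then $\mathrm{SAT}(\mathcal R)$ is computable in bounded-error randomised polynomial time with oracle $\mathsf C_q$. It is also $\mathsf C_q$-hard under deterministic polynomial-time Turing reductions.*

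For (a), we show that a level that is not short is useful too. Seeds with short descriptions always give short sums. So if random seeds often give long sums, we can recognise many seeds that have no short description.

Call a string *$N$-simple* if it is the truth table of a QBF of size at most $N$. The following lemma is a single-length form of a known argument (Impagliazzo and Wigderson 2001; Trevisan and Vadhan 2007; Allender et al. 2006).

**Lemma 15 (Using a Randomness Test).** *There are a polynomial $\pi$ and a randomised oracle algorithm with the following property. Let $\ell\le2^N$ be a power of two. Let $T\subseteq\{0,1\}^\ell$ have density at least $0.1$ and contain no $\pi(N)$-simple string. Given $N$, $\ell$ and oracle $T$, the algorithm decides closed QBFs of size at most $N$ in time polynomial in $N+\ell$, with error at most $2^{-N}$.*

*Proof.* We combine two published results.

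The first is due to Trevisan and Vadhan (2007). There are a PSPACE-complete Boolean function $f$ and a constant $c$ such that its restrictions $f_j$ to length $j$ have two properties.

- The function $f_j$ is computable in polynomial time from the restrictions to shorter lengths.
- It is computable on every input, in bounded-error polynomial time, from any oracle that differs from it on at most a $j^{-c}$ fraction of inputs.

The second is the Nisan–Wigderson generator with uniform reconstruction (Impagliazzo and Wigderson 2001; Carmosino et al. 2016). For any $h:\{0,1\}^j\to\{0,1\}$ and $\delta>0$, there is a generator with $\ell$ output bits and the following properties.

- Its seed length, and the time to compute a specified output bit with oracle $h$, are polynomial in $j+1/\delta+\log\ell$.
- Suppose a test distinguishes its output from uniform with a fixed constant advantage. With oracles for $h$ and the test, a randomised algorithm finds with high probability, in time polynomial in $j+1/\delta+\ell$, a circuit that differs from $h$ on at most a $\delta$ fraction of inputs. The circuit has oracle gates only for the test.

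The given QBF reduces to an instance of $f$ of length polynomial in $N$. For each $j$ up to that length, take the generator for $h=f_j$ and $\delta=j^{-c}$. Its output bits are computable in space polynomial in $N$. So all its outputs are $\pi(N)$-simple for a fixed polynomial $\pi$, and $T$ distinguishes each of these generators from uniform.

Construct exact circuits for $f_1,f_2,\dots$ in turn. The earlier circuits answer queries to $f_j$, so reconstruction gives an approximate circuit for $f_j$. The second property of $f$, followed by amplification and fixing the random bits, makes this circuit exact with high probability. Its size is polynomial in $j+\ell$ and does not depend on the earlier circuits. Repetition reduces the overall error to $2^{-N}$. ∎

*Proof of Theorem 14.* **Hardness.** If $\phi$ has $j$ models, then $[\![\Sigma x\,\phi]\!]=\nu(j)$.

- For $q\in\{0,1\}$, this value is $e_\oplus$ exactly when $j=0$. So $\mathrm{SAT}(\mathcal R)$ is NP-hard.
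- For $q=0$, the map $\nu$ is injective and polynomial-time computable. A prefix search with the NP oracle just obtained recovers $j$.
- For $q\ge2$, comparing $\nu(j)\oplus\nu(t)$ with $\nu(t),\dots,\nu(t+q-1)$ gives $j\bmod q$.

For the upper bounds, let $\alpha=\Sigma x\,\tau$ be plain and of size $s$. We may assume that $n\ge1$ and that $s$ is large. By Proposition 3, the family $g_x=\tau(x)$ meets the assumptions of Section 3.

**Upper bound under (a).** By Proposition 3, the length and the bits of $[\![\alpha]\!]$ are computable in polynomial space. They are therefore given by polynomially many closed QBFs that we can construct in polynomial time. Let $N\ge s$ be a polynomial bound on their size.

We first choose $m$. Suppose that a seed $\sigma$ has length at most $2^N$ and is $\pi(N)$-simple. A bit of $H_\sigma(x)$ can be computed by a recursion through the $n$ affine maps. Each level stores $O(\log b)=O(N)$ bits, and seed bits are obtained by evaluating the QBF for $\sigma$. The space used is polynomial in $s$, independently of $b$.

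Hence the condition $H_\sigma(x)<2^i$ is expressed by a QBF $\chi(x)$ of size polynomial in $s$, and
$$g(P_i(H_\sigma))=[\![\Sigma x\ \chi*\tau]\!].$$
Boundedness gives a polynomial $m=m(s)$ such that
$$\|g(P_i(H_\sigma))\|\le m\quad\text{for all such }\sigma\text{ and all }i.\tag{2}$$
Apply Theorem 13 with this $m$. The resulting seed length $\ell$ is polynomial in $s$, so $\ell\le2^N$. By padding we may assume $\ell\ge s$.

Run the algorithm at level $n$ with a uniform seed, and return its output if there is one. If all levels are $m$-short, this gives the correct value with probability at least $0.97$. In any case, a wrong output has exponentially small probability.

If the run fails, we search for a test as in Lemma 15. For a level $i$ and internal random bits $\omega$, let $T_{i,\omega}$ be the set of seeds on which the algorithm outputs a value longer than $m$. This set is decidable in polynomial time with oracle $\mathsf C_q$. By Theorem 13(i), (2) and a union bound over the seeds, it contains no $\pi(N)$-simple string, except with probability $2^{-\ell}$ over $\omega$.

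Suppose that some level is not $m$-short, and let $i$ be the least one. By Theorem 13(ii), the expected density of $T_{i,\omega}$ exceeds $0.25-0.03=0.22$. So its density is at least $0.12$ with probability at least $0.1$.

For every level, try $s$ independent choices of $\omega$ and estimate the densities to within $0.01$ by sampling. Select a set whose estimate is at least $0.11$, and give up if there is none. If some level is not $m$-short, then with probability $1-o(1)$ we select a set that satisfies Lemma 15. We use it to decide the QBFs that describe $[\![\alpha]\!]$.

Whether or not all levels are $m$-short, the answer is correct with probability greater than $2/3$.

**Upper bound under (b).** The assumption gives polynomial-time pseudorandom functions on $N$-bit strings, with keys of length polynomial in $N$, that no oracle circuit of size $2^N$ distinguishes from a random function with advantage $1/4$, for large $N$ (Håstad et al. 1999; Goldreich et al. 1986). Take $N=s^2$, and define $H$ by padding the argument and keeping $n$ output bits.

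For every key, level $i$ and $y\in X$, the sum over $\{x\in P_i(H):x\le y\}$ is the value of a plain formula of size polynomial in $s$. So it has length at most $m$, for a polynomial $m=m(s)$.

Consider the circuit that adds up $P_i(H)$ in lexicographic order and rejects as soon as the running sum is longer than $m$. It has size $2^n\mathrm{poly}(s)\le2^N$ and accepts for every key. It therefore accepts a random function with probability at least $3/4$. Thus every level is $m$-short, and Theorem 13 applies. ∎

In particular, no bounded semiring has a PSPACE-hard sum-of-products problem unless $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{PP}}$.

Removing the randomisation would settle an open question. The semiring $\mathbb Z_2\times\mathbb B$ has period $2$ and an NP-hard sum-of-products problem, so a deterministic version of Theorem 14 would give $\mathrm{NP}\subseteq\oplus\mathrm P$.

## 6 Model Checking in ASP($\mathcal{AC}$)

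We recall what we need from Eiter and Kiesel (2020). Rules are built from atoms and algebraic constraints. A constraint compares a constant or a variable with a quantifier-free weighted formula. Variables that occur only inside weighted formulas are *local* and are summed over. The others are *global* and are universally quantified.

A pair $(\mathcal I',\mathcal I)$ with $\mathcal I'\subseteq\mathcal I$ provides the worlds "here" and "there". A constraint holds "here" if its comparison is true in both worlds. An interpretation $\mathcal I$ is an *equilibrium model* of $\Pi$ if $(\mathcal I,\mathcal I)$ satisfies $\Pi$ and no $(\mathcal I',\mathcal I)$ with $\mathcal I'\subsetneq\mathcal I$ does.

In a *safe* program, local variables need only range over the constants in $\mathcal I$. Moreover, each global variable either occurs in a positive body atom, or is the left side of a positive body equation and occurs in no weighted formula of the body.

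Let $\mathrm{MC}(\mathcal R)$ be the problem of deciding whether a given finite $\mathcal I$ is an equilibrium model of a given safe program over $\mathcal R$ without the connective $(\cdot)^{-1}$.

**Theorem 16 (Non-ground Complexity).** *Let $\mathcal R$ have period $q$ and a polynomial-time order, and assume (a) or (b) of Theorem 14. Then $\mathrm{MC}(\mathcal R)$ is $\mathrm{coNP}^{\mathrm{NP}^{\mathsf C_q}}$-complete under polynomial-time many-one reductions.*

*Proof.* **Membership.** Fix $(\mathcal I',\mathcal I)$ and values for the global variables of a rule. Evaluating one of its weighted formulas at either world reduces to $\mathrm{SAT}(\mathcal R)$ as follows.

- Encode each local variable by bits that index the constants of the appropriate sort in $\mathcal I$.
- Replace a variable $Y$ used as a weight by the sum of the terms $(Y=k)*k$ over these constants.
- Replace $-\beta$ by $(-e_\otimes)*\beta$.
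- Treat unweighted formulas and implications as conditions on the bits. They are decidable in polynomial time by Proposition 3.

If a ground rule is violated, its body holds "there". So to find a violation, we guess a rule and guess constants from $\mathcal I$ for the global variables in its positive body atoms. The body equations determine the remaining global variables, and their values have polynomial length. It follows that $\mathrm{MC}(\mathcal R)$ has the form
$$\forall y\,\exists z\ Q(y,z),$$
where $Q$ is decidable in polynomial time with oracle $\mathrm{SAT}(\mathcal R)$.

We remove the randomness of Theorem 14 by the shifting argument of Lautemann (1983). Answer all queries with the amplified algorithm, using one random string $\omega$ of polynomial length $L\ge2$. Call the resulting predicate $Q_\omega$. We can ensure that less than a $1/L$ fraction of the strings $\omega$ give a wrong answer to any query of the relevant length. Call the other strings *good*.

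Consider shifts $\omega_1,\dots,\omega_L\in\mathbb F_2^L$. For any shifts, a union bound gives an $\omega$ for which all $\omega+\omega_j$ are good. A random choice also shows that there are shifts such that, for every $\omega$, some $\omega+\omega_j$ is good. The displayed condition is therefore equivalent to
$$\forall y,\omega_1,\dots,\omega_L\ \exists\omega,z_1,\dots,z_L\ \bigwedge_jQ_{\omega+\omega_j}(y,z_j),$$
whose matrix is in $\mathrm P^{\mathsf C_q}$.

**Hardness.** A language in the stated class has the form $\forall\vec a\,\exists\vec b\ Q(\vec a,\vec b)$ with $Q\in\mathrm P^{\mathsf C_q}$. We may take the oracle to be SAT if $q=1$, and model counting modulo $q$ otherwise. Extend $\vec b$ by guesses for all oracle answers. We express the correctness of guess $j$ as $\nu(f_j)=\nu(K)$, for a #P function $f_j$ and a number $K$ that depends only on the input length.

- If $q=0$, let $K$ be an upper bound on all counts and guesses. Put $f_j=\text{count}+K-\text{guess}$.
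- If $q\ge2$, use the same expression, with $K=q(t+1)$ and guesses below $q$.
- If $q=1$, let $K=0$, and require a satisfying assignment with each positive guess. Let $f_j$ be the model count for a negative guess, and $0$ otherwise.

Let $f_0$ be $K$ if the guesses are well formed and lead to acceptance, and $K+1$ otherwise. In all three cases $\nu(K+1)\ne\nu(K)$. The parsimonious Cook–Levin construction gives formulas $\phi_j(\vec a,\vec b,\vec c)$ with exactly $f_j(\vec a,\vec b)$ satisfying assignments to $\vec c$.

We adapt the saturation program that Eiter and Kiesel (2020) give for $\mathbb N$. Obtain $\phi_j'$ from $\phi_j$ by replacing each Boolean variable $V$ with the atom $\mathit{tr}(V)$. Let $\psi_j$ be the constraint
$$\nu(K)=_{\mathcal R}v(C_1)*\dots*v(C_h)*\phi_j',$$
where $C_1,\dots,C_h$ stand for the variables $\vec c$ of $\phi_j$. The program has the facts $v(0)$, $v(1)$ and $\mathit{tr}(1)$. For each position $i$ of $\vec a$, it has the rules
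$$e_\otimes=_{\mathcal R}\big(p_i(0)\vee p_i(1)\big)\leftarrow\ ,\qquad p_i(0)\leftarrow\mathit{sat},\qquad p_i(1)\leftarrow\mathit{sat}.$$
Its last rule is
$$\mathit{sat}\leftarrow p_1(A_1),p_2(A_2),\dots,\ v(B_1),v(B_2),\dots,\ \psi_0,\psi_1,\dots$$
The program is safe and can be constructed in polynomial time.

Let $\mathcal I$ consist of the facts, $\mathit{sat}$ and all atoms $p_i(0),p_i(1)$. Then $(\mathcal I,\mathcal I)$ satisfies the program.

Suppose that $(\mathcal I',\mathcal I)$ satisfies it with $\mathcal I'\subsetneq\mathcal I$. Then $\mathcal I'$ contains the facts and some $p_i(a_i)$ for every $i$, but not $\mathit{sat}$. The weighted formulas in the $\psi_j$ have the same values in both worlds. By the last rule, no $\vec b$ satisfies all $\psi_j$ for this $\vec a$.

Conversely, given such an $\vec a$, the facts together with the atoms $p_i(a_i)$ form such an $\mathcal I'$. So $\mathcal I$ is an equilibrium model exactly when $\forall\vec a\,\exists\vec b\ Q(\vec a,\vec b)$ holds. ∎

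## 7 Related Work & Conclusion

The closest earlier results, and the sources of our techniques, are as follows.

- **Semiring complexity.** The lower bounds in Theorem 14, and the case distinction by the multiples of $e_\otimes$, are essentially due to Eiter and Kiesel (2021; 2023). Our contribution is the matching upper bound without structural assumptions. They also showed that short encodings of multivariate polynomials with efficient coefficient extraction would collapse complexity classes. This is a precursor of the argument in Section 5. The case $\mathcal R=\mathbb N$ of Theorem 16 is theirs (2020). Badia et al. (2025) characterise semiring Turing machines logically, which is complementary to our classification.
- **Commutative monoids.** Fleischer (2018) obtains short representations from equal subset sums, in his work on membership in finite semigroups. Lee and Santha (2026) bound the length of product-preserving subsequences in finite commutative aperiodic monoids, and use sampling similar to our case $q=1$. Lemma 8 is related in spirit to the reduction of turnstile streaming to linear sketches (Li et al. 2014). Reordering by the Steinitz lemma is familiar from integer programming (Eisenbrand and Weismantel 2020).
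- **Pseudorandomness.** Using Nisan's generator in place of a random function in a streaming computation follows Indyk (2006). The proof under assumption (b) follows the reasoning behind natural proofs (Razborov and Rudich 1997), with the length of a sum as the distinguishing property.

**Summary & Outlook.** For bounded semirings, the period determines the complexity of sums of products up to randomised reductions. It determines the complexity of $\mathrm{MC}(\mathcal R)$ exactly. In particular, no bounded semiring with a polynomial-time order makes this model checking problem harder than it is over $\mathbb N$.

Three questions remain. We do not know whether weak boundedness suffices without a cryptographic assumption. We also do not know whether the reductions for periods $0$ and $1$ can be made deterministic. Finally, division over $\mathbb Q$ produces exponentially long values, so constraints that use it need a method that compares a sum without computing it.
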